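# Geodesic Motion of a Hybrid Spectral Conjugate Gradient Method with Exact Line Search on Convex Penalty Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The NH method of Sulaiman et al. multiplies a hybrid of four classical conjugate gradient parameters, with weights $r_1,\dots,r_4$, by the previous step instead of the previous direction. We ask what this does to the iterates near a flat minimum. We answer for exact line searches on the convex penalty $\frac ap\max\{h,0\}^p$, where $p>2$ and $h$ is a strongly convex $C^4$ function with negative minimum. Every run terminates, converges linearly, or enters a slow regime. In the slow regime the step lengths tend to $(r_3+r_4)/r_2$ and the iterates follow geodesics of the hypersurface $\{h=0\}$. They converge if and only if $p<3$. For $p\ge3$ their cluster set is a union of complete geodesics. The slow starting points form an open set, which is nonempty for small $a$ whenever some steepest descent ray misses the solution set. This gives nonconvergence from an open set of starting points on a convex semialgebraic function of two variables. With exact line searches, the four classical methods solve all these problems in finitely many steps.

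**MSC:** 65K10, 90C52, 90C25, 53C22

**Keywords:** Hybrid conjugate gradient method; Convergence of iterates; Penalty function; Geodesic flow

## 1. Introduction

Conjugate gradient (CG) methods are a standard tool for large problems of the form
$$\min_{x\in\mathbb R^n}\eta(x),\tag{1.1}$$
since they need only the gradient $q=\nabla\eta$ and a few stored vectors. With $q_k=q(x_k)$ and $y_{k-1}=q_k-q_{k-1}$, the classical methods set $d_0=-q_0$ and
$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad d_k=-q_k+\beta_kd_{k-1}.\tag{1.2}$$
The Fletcher–Reeves (FR) [2], Dai–Yuan (DY) [3], Hestenes–Stiefel (HS) [4] and Polak–Ribière–Polyak (PRP) [5, 6] parameters are
$$\beta_k^{FR}=\frac{\|q_k\|^2}{\|q_{k-1}\|^2},\quad \beta_k^{DY}=\frac{\|q_k\|^2}{d_{k-1}^Ty_{k-1}},\quad \beta_k^{HS}=\frac{q_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\quad \beta_k^{PRP}=\frac{q_k^Ty_{k-1}}{\|q_{k-1}\|^2}.$$
Sulaiman et al. [1] merged them in the NH method, where $d_0=-q_0$ and
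$$d_k=-q_k+\beta_k^{NH}\Big(s_{k-1}-\frac{q_k^Ts_{k-1}}{\|q_k\|^2}q_k\Big),\qquad \beta_k^{NH}=\frac{r_1q_k^Ty_{k-1}+r_2\|q_k\|^2}{r_3\|q_{k-1}\|^2+r_4d_{k-1}^Ty_{k-1}}.\tag{1.3}$$
This direction satisfies $q_k^Td_k=-\|q_k\|^2$. They proved that $\liminf\|q_k\|=0$ under the modified Wolfe conditions
$$\eta(x_k+s_k)-\eta(x_k)\le\phi\,q_k^Ts_k-\sigma\|s_k\|^2,\qquad q_{k+1}^Td_k\ge\rho\,q_k^Td_k,\tag{1.4}$$
where $0<\sigma<\phi<\rho<1$.

In (1.3), a parameter designed to multiply $d_{k-1}$ multiplies $s_{k-1}=\alpha_{k-1}d_{k-1}$. The spectral methods of Birgin and Martínez [7] compensate for this factor $\alpha_{k-1}$, but the NH method does not. Its memory term is therefore amplified wherever the step lengths are large, that is, wherever $\eta$ is flat. This raises a question that [1] does not consider: *where do the NH iterates go when they approach a flat minimum?*

Convergence of iterates has been studied for several other methods. Absil et al. [8] proved it for bounded sequences on analytic functions, under Wolfe steps and an angle condition. Powell [9] found a nonconvex function on which PRP cycles, and Dai [10] and Mascarenhas [11] found such functions for BFGS. In the convex case, Bolte and Pauwels [12] used an interpolation theorem to build a smooth function and a starting point for which steepest descent with exact line search does not converge. Bolte et al. [13] did the same for the Frank–Wolfe method. More recently, Ryu [14] obtained a Nesterov flow of infinite length, and [15] gives nonconvergent Nesterov trajectories with subcritical damping. All of these objectives are constructed for the purpose.

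We show that for the NH method with exact line search, nonconvergence occurs on ordinary penalty functions, is stable under changes of the starting point, and obeys a geometric law. Let $\eta=\frac ap\max\{h,0\}^p$ with $p>2$ and $h$ smooth and strongly convex, as in Assumption 2.1 below. Every run that neither terminates nor converges linearly follows geodesics of $\{h=0\}$, and it travels an infinite distance exactly when $p\ge3$ (Theorem 2.7). For example, let
$$\eta(x)=a\max\{x_1^2+2x_2^2-1,\,0\}^3$$
with $a$ small. From a nonempty open set of starting points, the iterates circle the ellipse forever and accumulate at each of its points. To our knowledge, this link between a CG method and geodesic flow is new.

That short, nearly tangent chords approximate geodesics is familiar from billiards [16]. Our passage from local errors to invariant limit sets is the argument of Benaïm and Hirsch [17]. The main work is to show that the method keeps its own chords short and nearly tangent. Long and short steps alternate, and we control this alternation by an adiabatic invariant.

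Section 2 states the algorithm and proves the main results. Section 3 compares it with the classical methods and treats ellipsoidal constraints. Section 4 concludes.

## 2. Description of the Algorithm

**Assumption 2.1.** We have $n\ge2$, $h\in C^4(\mathbb R^n)$, $\nabla^2h\succeq\mu I$ with $\mu>0$, and $\min h<0$. The objective is
$$\eta=\frac ap\max\{h,0\}^p,\qquad a>0,\quad p>2.$$
The weights satisfy $r_1,r_3,r_4\ge0$, $r_2>0$ and $r_3+r_4>0$.

The function $\eta$ is convex and $C^2$, and its level sets are bounded. Its set of minimizers is $K=\{h\le0\}$, with boundary $\Sigma$. We write
$$G=\nabla h,\qquad m=p-1,\qquad \nu=r_1/r_2,\qquad \varepsilon=a(r_3+r_4)/r_2.$$
By strong convexity, $\|G\|^2\ge2\mu|\min h|$ wherever $h\ge0$.

**Remark 2.2.** Conditions (1.4) cannot be used near $\Sigma$. Let $L_k$ be the maximum of $\|\nabla^2\eta\|$ on $\{\eta\le\eta(x_k)\}$. By convexity, the first condition gives $\sigma\|s_k\|^2\le(1-\phi)|q_k^Ts_k|$. The second gives $(1-\rho)|q_k^Ts_k|\le L_k\|s_k\|^2$. So an admissible step requires $L_k\ge\sigma(1-\rho)/(1-\phi)$, whereas $L_k\to0$ as $h(x_k)\downarrow0$. We therefore use exact line searches.

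**Algorithm 1: NH method with exact line search**

**Input:** $x_0\notin K$ and $k=0$.

**Step 1:** If $x_k\in K$, stop.

**Step 2:** Compute $d_k$ as in (1.3).

**Step 3:** Let $\alpha_k>0$ minimize $h(x_k+\alpha d_k)$.

**Step 4:** Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

If the search ray misses $K$, then $\alpha_k$ is the unique minimizer of $\eta$ on it. Otherwise every exact step for $\eta$ ends the run.

Put $h_k=h(x_k)$, $G_k=G(x_k)$, $\ell_k=\|s_k\|$ and $v_k=s_k/\ell_k$. Define $\psi_k\in(0,\pi/2]$ by $\sin\psi_k=\|q_k\|/\|d_k\|$. This is the angle between $d_k$ and the level set through $x_k$. Finally, let
$$\Lambda_k=\int_0^1v_k^T\nabla^2h(x_k+ts_k)v_k\,dt,\qquad B_k=1+\nu\Big(1-\frac{h_{k-1}^m}{h_k^m}\,\frac{G_k^TG_{k-1}}{\|G_k\|^2}\Big).$$

**Lemma 2.3.** *If $h_k>0$, then*
$$G_{k+1}^Tv_k=0,\qquad \Lambda_k\ell_k=\|G_k\|\sin\psi_k,\qquad \alpha_k=\frac{\Lambda_k\ell_k^2}{a\,h_k^m\|G_k\|^2},\tag{2.1}$$
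$$h_k-h_{k+1}=\ell_k^2\int_0^1t\,v_k^T\nabla^2h(x_k+ts_k)v_k\,dt\ge\frac\mu2\ell_k^2.\tag{2.2}$$
*If also $k\ge1$, then*
$$v_k=\operatorname{sgn}(B_k)\cos\psi_k\,v_{k-1}-\sin\psi_k\,G_k/\|G_k\|,\tag{2.3}$$
$$|B_k|\,\Lambda_k\,\ell_{k-1}\ell_k=\varepsilon\,h_{k-1}^{2m}h_k^{-m}\|G_{k-1}\|^2\cos\psi_k.\tag{2.4}$$
*In an infinite run, $\sum_{j\ge k}\ell_j^2\le2h_k/\mu$ and $h_k\to0$.*

*Proof.* The derivative of $t\mapsto h(x_k+ts_k)$ vanishes at $t=1$. Integrating the second derivative gives (2.2) and the second identity in (2.1). The third follows from $\alpha_k=\ell_k\sin\psi_k/\|q_k\|$ and $q_k=ah_k^mG_k$.

The exact search gives $q_k^Ts_{k-1}=0$ and $d_{k-1}^Ty_{k-1}=\|q_{k-1}\|^2$. Hence
$$d_k=-q_k+\beta_k^{NH}s_{k-1},\qquad \beta_k^{NH}=\frac a\varepsilon B_k\frac{\|q_k\|^2}{\|q_{k-1}\|^2},$$
and the two terms of $d_k$ are orthogonal. This proves (2.3). It also gives $|\beta_k^{NH}|\ell_{k-1}\sin\psi_k=\|q_k\|\cos\psi_k$, which becomes (2.4) by (2.1).

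In an infinite run, summing (2.2) bounds $\sum_{j\ge k}\ell_j^2$. Thus $\ell_k\to0$ and $\psi_k\to0$. If $h_k$ had a positive limit, then $B_k\to1$. The left side of (2.4) would tend to zero while the right side stayed away from zero. ∎

When $h_{k+1}>0$ and $B_k,B_{k+1}>0$, dividing two instances of (2.4) eliminates $\varepsilon$:
$$\frac{\ell_{k+1}}{\ell_{k-1}}=\frac{B_k\Lambda_k}{B_{k+1}\Lambda_{k+1}}\cdot\frac{h_k^{3m}}{h_{k-1}^{2m}h_{k+1}^m}\cdot\frac{\|G_k\|^2}{\|G_{k-1}\|^2}\cdot\frac{\cos\psi_{k+1}}{\cos\psi_k}.\tag{2.5}$$

Equation (2.4) controls only the product of two consecutive steps. A growing imbalance between them could still send a ray into $K$. To exclude this we introduce
$$w_k=\ell_{k-1}+\ell_k,\qquad u_k=\frac{m\,w_k^2}{h_{k-1}},\qquad W_k=\frac{\ell_{k-1}-\ell_k}{2\sqrt{\ell_{k-1}\ell_k}}\,\|G_k\|^{-2-\nu}.$$

Fix $\bar h\ge1$. In the next three lemmas all constants, including those in $O(\cdot)$ and $\asymp$, depend only on $h$, $\nu$ and $\bar h$. Call an index $k\ge1$ *$\tau$-good* if
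$$h_k>0,\qquad h_{k-1}<\min\{\bar h,m\tau\},\qquad u_k<\tau.$$
In that case $w_k<\tau$.

**Lemma 2.4.** *There is $\tau_1>0$ with the following property. Let $k$ be $\tau_1$-good, and put $w=w_k$, $u=u_k$. Then $h_{k+3}>0$. The numbers*
$$B_j,\quad \cos\psi_j,\quad (h_{j-1}/h_j)^m\quad(k\le j\le k+2),\qquad \ell_{k+1}/\ell_{k-1},\quad \ell_{k+2}/\ell_k\tag{2.6}$$
*equal $1+O(w+u)$ and lie in $[\frac12,2]$. Moreover,*
$$u_j\asymp m\varepsilon\,h_{j-1}^{m-1}(1+W_j^2)\qquad(j=k,\ k+2),\tag{2.7}$$
$$W_{k+2}=\Big(1-\frac{3+2\nu}4\Lambda_ku\Big)W_k+O\big((1+|W_k|)(w^2+u^2)\big).\tag{2.8}$$

*Proof.* We have $\Lambda_j\asymp1$ for steps in $\{h\le\bar h\}$, and $\|G\|\asymp1$ on $\{0\le h\le\bar h\}$. Put $v=v_{k-1}$ and
$$\Lambda=v^T\nabla^2h(x_k)v,\qquad \gamma=\frac{G_k^T\nabla^2h(x_k)v}{\|G_k\|^2},\qquad \chi=\frac{\nabla^3h(x_k)[v,v,v]}{\Lambda}.$$

*Step 1: rough bounds.* Suppose that $\ell_i=O(w)$ for $k-1\le i\le j$, where $j\le k+2$. This holds for $j=k$. For these $i$, (2.2) gives $h_{i+1}/h_{k-1}=1+O(u/m)$. Hence, for small $\tau_1$,
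$$h_{i+1}>0,\qquad (h_{i+1}/h_{k-1})^m=1+O(u),\qquad B_{i+1}=1+O(w+u),\qquad \psi_i=O(w).$$
If $j<k+2$, then (2.5) at index $j$ and the bound $\cos\psi_{j+1}\le1$ give $\ell_{j+1}=O(\ell_{j-1})=O(w)$. So the supposition holds for $j=k+2$.

By (2.3), $v_i=v+O(w)$, and therefore $\Lambda_i=\Lambda+O(w)$ for $k-1\le i\le k+2$. Now (2.5) completes the proof of (2.6).

Let $Z_j=\log(\ell_{j-1}/\ell_j)$ and $S_j=\sinh(Z_j/2)$. Then $W_j=S_j\|G_j\|^{-2-\nu}$ and $w_j^2=4\ell_{j-1}\ell_j(1+S_j^2)$. By (2.4), $\ell_{j-1}\ell_j\asymp\varepsilon h_{j-1}^m$ for $j=k,k+2$. This proves (2.7).

*Step 2: expansions.* Write $\doteq$ for equality up to $O(w^2+u^2)$, and put $\delta_j=m\log(h_j/h_{j+1})$. By (2.2) and (2.6),
$$\delta_j\doteq\frac{m\Lambda\ell_j^2}{2h_{k-1}}\quad(k-1\le j\le k+1),\qquad \ell_{k+1}\doteq\ell_{k-1},\qquad \ell_{k+2}\doteq\ell_k,\qquad \delta_{k+1}\doteq\delta_{k-1}.$$
For $k\le j\le k+2$, Taylor's formula gives $\log\cos\psi_j\doteq0$ and
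$$\log\frac{\|G_j\|}{\|G_{j-1}\|}\doteq\gamma\ell_{j-1},\qquad \log B_j\doteq\nu(\gamma\ell_{j-1}-\delta_{j-1}),\qquad \log\frac{\Lambda_j}{\Lambda_{j-1}}\doteq\frac\chi2(\ell_{j-1}+\ell_j)-2\gamma\ell_j.$$
For the last relation we use three facts:

- $\Lambda_j\doteq v_j^T\nabla^2h(x_j+s_j/2)v_j$.
- Consecutive midpoints differ by $\frac12(\ell_{j-1}+\ell_j)v+O(w^2)$.
- By (2.1) and (2.3), $v_j-v_{j-1}\doteq-\Lambda\ell_jG_k/\|G_k\|^2$.

*Step 3: the second difference.* Write $\Delta^2f_j=f_{k+2}-2f_{k+1}+f_k$, $D=\ell_{k-1}-\ell_k$ and $D'=\delta_{k-1}-\delta_k$. Step 2 yields
$$\Delta^2\log(h_{j-1}^{2m}h_j^{-m})\doteq3D',\qquad \Delta^2\log\|G_{j-1}\|^2\doteq-2\gamma D,$$
$$\Delta^2\log\Lambda_j\doteq2\gamma D,\qquad \Delta^2\log B_j\doteq2\nu(\gamma D-D').$$
The terms containing $\chi$ have cancelled. Since $\Delta^2\log(\ell_{j-1}\ell_j)=Z_k-Z_{k+2}$, applying $\Delta^2$ to the logarithm of (2.4) gives
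$$Z_{k+2}-Z_k\doteq(4+2\nu)\gamma D-(3+2\nu)D'.$$
Here $D=w\tanh(Z_k/2)$ and $D'\doteq\frac12\Lambda u\tanh(Z_k/2)$. Expanding the hyperbolic sine about $Z_k/2$, we obtain
$$S_{k+2}=\Big(1+(2+\nu)\gamma w-\frac{3+2\nu}4\Lambda u\Big)S_k+O\big((1+|S_k|)(w^2+u^2)\big).$$
Finally, $\|G_{k+2}\|/\|G_k\|\doteq1+\gamma w$. Multiplying by $\|G_{k+2}\|^{-2-\nu}$ removes the term $(2+\nu)\gamma w$, and (2.8) follows. ∎

The removed term has no definite sign and can be much larger than $u$. Its removal is what allows the weak damping in (2.8) to take effect.

Call a run *slow* if it is infinite and $\ell_k^2/h_k\to0$. Since $h_k\to0$, all large indices of a slow run are $\tau$-good, for any $\tau>0$. Conversely, one good index suffices.

**Lemma 2.5.** *After decreasing $\tau_1$, there is $\tau_0\in(0,\tau_1]$ with the following property. If $k$ is $\tau_0$-good, then every index $k+2i$, $i\ge0$, is $\tau_1$-good, the run is slow, and $\ell_j/\ell_{j-1}\to1$.*

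*Proof.* At a $\tau_1$-good index $j$ we have $w_j^2+u_j^2=u_j(h_{j-1}/m+u_j)<2\tau_1u_j$. Since $\Lambda_j\ge\mu$, for small $\tau_1$ the estimate (2.8) implies
$$|W_{j+2}|\le(1-cu_j)|W_j|+Cu_j(h_{j-1}/m+u_j),\tag{2.9}$$
with $c>0$, $c\tau_1\le1$ and $2C\tau_1\le c$. In particular, $|W_{j+2}|\le\max\{|W_j|,1\}$.

Suppose that $k,k+2,\dots,k+2i-2$ are $\tau_1$-good. Then $|W_{k+2i}|\le\max\{|W_k|,1\}$. Because $h_j$ decreases and $m>1$, (2.7) gives $u_{k+2i}\le C_1u_k$, with $C_1\ge1$ independent of $i$. Take $\tau_0=\tau_1/C_1$. Then $k+2i$ is $\tau_1$-good, and by induction this holds for all $i$.

The run is therefore infinite, so $h_j\to0$, and $u_{k+2i}\to0$ by (2.7). Together with (2.6), this shows that the run is slow.

Next, $\log(h_{j-1}/h_{j+1})=O(u_j)$ at good indices, and $h_j\to0$. Hence $\sum_iu_{k+2i}=\infty$. For any $b>0$ and all large $j=k+2i$, (2.9) gives
$$(|W_{j+2}|-b)_+\le(1-cu_j)(|W_j|-b)_+.$$
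Thus $W_{k+2i}\to0$, that is, $\ell_{k+2i}/\ell_{k+2i-1}\to1$. By (2.6), the same holds at the remaining indices. ∎

We now identify the motion. On the compact set
$$\mathcal P=\{(x,v):0\le h(x)\le\bar h,\ \|v\|=1,\ G(x)^Tv=0\},$$
consider the vector field
$$F(x,v)=\Big(v,\ -\frac{v^T\nabla^2h(x)v}{\|G(x)\|^2}G(x)\Big).$$
Its flow $\Phi_t$ preserves $\mathcal P$ and $h$. The acceleration is normal to the level set, so $\Phi_t$ is the geodesic flow of the level sets of $h$. Since $F$ is Lipschitz on $\mathcal P$, the map $\Phi_t$ has Lipschitz constant at most $\exp(C|t|)$. Put $z_k=(x_k,v_{k-1})$ and $t_k=\sum_{j<k}\ell_j$.

**Lemma 2.6.** *Let $k$ be $\tau_0$-good. Then $z_j\in\mathcal P$ for $j\ge k$, and*
$$\|z_j-\Phi_{t_j-t_k}(z_k)\|\le Ch_k\exp\big(C(t_j-t_k)\big).\tag{2.10}$$
*If $I$ is a Lipschitz function on $\mathcal P$ that is invariant under $\Phi_t$, then $I(z_j)$ has a limit $I_\infty$, and $|I(z_j)-I_\infty|\le C\operatorname{Lip}(I)\,h_j$ for $j\ge k$.*

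*Proof.* By (2.1), $z_j\in\mathcal P$. Lemmas 2.4 and 2.5 give $B_j>0$ and $\cos\psi_j\ge\frac12$ for $j\ge k$. So (2.1) and (2.3) yield
$$v_j=v_{j-1}-\Lambda_j\ell_j\frac{G_j}{\|G_j\|^2}+O(\ell_j^2),\qquad \Lambda_j=v_{j-1}^T\nabla^2h(x_j)v_{j-1}+O(\ell_j).$$
Consequently,
$$z_{j+1}=z_j+\ell_jF(z_j)+O(\ell_j^2)=\Phi_{\ell_j}(z_j)+O(\ell_j^2).$$
Transporting these errors by the flow and using $\sum_{i\ge k}\ell_i^2\le2h_k/\mu$ proves (2.10). Summing $|I(z_{i+1})-I(z_i)|\le C\operatorname{Lip}(I)\ell_i^2$ proves the last assertion. ∎

**Theorem 2.7.** *Under Assumption 2.1, every run of Algorithm 1 terminates, converges R-linearly to a point of $\Sigma$, or is slow. Every slow run has the following properties.*

1. *The step lengths satisfy $\alpha_k\to(r_3+r_4)/r_2$.*
2. *We have $h_k\asymp k^{-1/(p-2)}$ and $\ell_k\asymp k^{-(p-1)/(2p-4)}$, with constants depending on the run.*
3. *For each large $k$ there is a unit-speed geodesic $\Gamma_k$ of $\Sigma$ such that*
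$$\|x_j-\Gamma_k(t_j-t_k)\|\le Ch_k\exp\big(C(t_j-t_k)\big)\qquad(j\ge k).$$
4. *If $p<3$, then $\sum\ell_k<\infty$ and the iterates converge. If $p\ge3$, they do not converge, and their cluster set is a union of complete geodesics of $\Sigma$. For $n=2$ and $p\ge3$ it is all of $\Sigma$.*

*Proof.* Consider an infinite run that is not slow. By Lemma 2.5 it has no $\tau_0$-good index. Since $h_k\to0$, we have $u_k\ge\tau_0$ for large $k$. Then (2.2) gives
$$h_{k-1}-h_{k+1}\ge\frac\mu4w_k^2\ge\frac{\mu\tau_0}{4m}h_{k-1}.$$
So $h_k$ and $\ell_k\le\sqrt{2h_k/\mu}$ decay geometrically, and the iterates converge R-linearly to a point of $\Sigma$.

Now let the run be slow. By (2.4), (2.6) and Lemma 2.5,
$$\Lambda_k\ell_k^2\sim\varepsilon h_k^m\|G_k\|^2.\tag{2.11}$$
Thus (2.1) gives $\alpha_k\to\varepsilon/a$, which is property 1.

By (2.2), $h_k-h_{k+1}\sim\frac12\Lambda_k\ell_k^2$. Hence
$$h_{k+1}^{2-p}-h_k^{2-p}\sim\tfrac12(p-2)\,\varepsilon\|G_k\|^2,$$
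and the right side lies between positive constants. Summation and (2.11) prove property 2.

Let $\bar x$ be the point of $K$ nearest to $x_k$. Convexity gives $\|x_k-\bar x\|\le h_k/\|G(\bar x)\|$. Project $v_{k-1}$ onto the tangent space at $\bar x$ and normalize it. This produces a unit tangent vector of $\Sigma$ within $O(h_k)$ of $z_k$. Its geodesic satisfies property 3, by (2.10) and the Lipschitz bound on $\Phi_t$.

By property 2, $\sum\ell_k$ is finite exactly when $p-1>2p-4$, that is, when $p<3$. Let $p\ge3$, let $z=\lim z_{k_i}$ be a cluster point, and fix $t\in\mathbb R$. Since $t_k\to\infty$ and $\ell_k\to0$, there are $j_i\to\infty$ with $t_{j_i}-t_{k_i}\to t$. Apply (2.10) from the smaller of $j_i,k_i$ to the larger. It shows that $z_{j_i}\to\Phi_t(z)$. So the cluster set of $\{z_k\}$ is invariant under the geodesic flow of $\Sigma$. Projecting to the first component proves property 4. ∎

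The limit in property 1 does not depend on the objective. For the weights used in the benchmark experiments of [1], it equals $1.3$. The proof also gives $\eta(x_k)-\eta(x_{k+1})\sim\frac12|q_k^Ts_k|$. So the steps of a slow run eventually satisfy the standard strong Wolfe conditions for every $\phi<\frac12$.

It remains to show that slow runs arise from the usual initialization $d_0=-q_0$. Let $U$ be the set of starting points of slow runs. Let $V$ be the set of $x_0\notin K$ whose steepest descent ray misses $K$. Outside $V$ the problem is solved in at most one step, so $U\subset V$.

**Theorem 2.8.** *Under Assumption 2.1, the set $U$ is open. Fix $h$ and $\nu$.*

1. *For each $p>2$ there is $\tau_2>0$ such that every compact $X\subset V$ on which $h(x_1)\le\tau_2$ lies in $U$ for all small $\varepsilon$. If $V\ne\emptyset$, then $U\neq\emptyset$ for all small $\varepsilon$.*
2. *Every compact $X\subset V$ lies in $U$ if $p\ge p_0(X)$ and $\varepsilon\le\varepsilon_0(X,p)$.*

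*Proof.* A run is slow exactly when it has a $\tau_0$-good index. This condition consists of strict inequalities on finitely many iterates, which depend continuously on $x_0$. So $U$ is open.

Let $X\subset V$ be compact. The point $x_1$ depends on neither $p$ nor $\varepsilon$. Take $\bar h>\max_Xh_1$. Since $G_1^TG_0=0$, we have $B_1=1+\nu$.

Fix $p$ and let $\varepsilon\to0$. By (2.4), $\ell_1\to0$ uniformly on $X$. Hence $h_2\to h_1$, $\cos\psi_1\to1$ and $B_2\to1$, also uniformly. Moreover, $\ell_0/\|G_0\|^2\le1/(\mu\|G_0\|)\le C$. So (2.5) gives, for small $\varepsilon$,
$$\ell_1+\ell_2\le C(h_1/h_0)^{2m},$$
where $C$ depends only on $h,\nu,\bar h$. The index $2$ is then $\tau_0$-good throughout $X$, provided that on $X$
$$\frac{h_1}m<\tau_0\qquad\text{and}\qquad C^2\,\frac m{h_1}\Big(\frac{h_1}{h_0}\Big)^{4m}<\tau_0.\tag{2.12}$$
As $\max_X(h_1/h_0)<1$ and $\min_Xh_1>0$, this holds for large $p$. Part 2 follows.

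For part 1 take $\bar h=1$. If $0<h_0\le1$, then $\ell_0=\|G_0\|/\Lambda_0$ is bounded below, so $h_0-h_1\ge c>0$ by (2.2). Thus $h_0$ is bounded away from zero on $V$. For fixed $p$, (2.12) therefore holds whenever $h_1\le\tau_2$, with $\tau_2$ small.

Finally, $x_0\mapsto h(x_1)$ is continuous on the connected set $\mathbb R^n\setminus K$. It is negative near $\Sigma$ and positive on $V$. If $V\ne\emptyset$, it takes a value in $(0,\tau_2]$. ∎

In the plane we can also determine how the iterates are distributed.

**Corollary 2.9.** *Let $n=2$ and $p>3$. Let $\kappa$ be the curvature of $\Sigma$ and put $\varrho=\sqrt{\kappa/\|\nabla h\|}$. For every slow run and every continuous $f:\mathbb R^2\to\mathbb R$,*
$$\frac1N\sum_{k<N}f(x_k)\longrightarrow\frac{\int_\Sigma f\varrho\,ds}{\int_\Sigma\varrho\,ds}.$$

*Proof.* Split the run into consecutive laps, each ending when its length first exceeds that of $\Sigma$. By property 2 of Theorem 2.7, a lap beginning at index $k$ has $O(k^{(p-1)/(2p-4)})=o(k)$ steps. As $h_{j+1}/h_j=1-O(1/j)$, we have $h_j\sim h_k$ on this lap.

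By property 3, the lap goes once around $\Sigma$, up to an error $o(1)$. Since $\Lambda_j\sim\kappa\|G_j\|$, (2.11) shows that its steps are $\ell_j\sim\sqrt{\varepsilon h_k^m}/\varrho$. So $\sqrt{\varepsilon h_k^m}\sum_{\rm lap}f(x_j)$ is asymptotically a Riemann sum for $\int_\Sigma f\varrho\,ds$. Dividing by the same expression for $f=1$ shows that the lap averages have the stated limit. Each lap occupies a vanishing fraction of the elapsed iterations, and the result follows. ∎

## 3. Comparison with the Classical Methods

With exact line searches, DY coincides with FR and HS coincides with PRP. If $r_1+r_2=r_3+r_4$ and $s_{k-1}$ is replaced by $d_{k-1}$ in (1.3), we obtain (1.2) with
$$\beta_k=(1-\theta)\beta_k^{FR}+\theta\beta_k^{PRP},\qquad \theta=\frac{r_1}{r_1+r_2}.$$
The next result shows that this replacement removes the geodesic motion. It uses the classical recursion for the search angle, as in Powell [18].

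**Proposition 3.1.** *Let $\eta$ be as in Assumption 2.1 and let $\theta\in[0,1]$. Method (1.2) with this parameter and exact line searches reaches $K$ in finitely many steps from every starting point.*

*Proof.* Suppose that a run is infinite. Identities (2.1) and (2.2) still hold, so $\ell_k\to0$ and $\sum\sin^2\psi_k<\infty$. We obtain a contradiction by showing that $\sin^{-2}\psi_k=O(k)$.

Let $\omega_k$ be the angle between $q_k$ and $q_{k-1}$. From $\|d_k\|^2=\|q_k\|^2+\beta_k^2\|d_{k-1}\|^2$ we get
$$\sin^{-2}\psi_k=1+T_k^2\sin^{-2}\psi_{k-1},\qquad T_k=\frac{\|q_k\|}{\|q_{k-1}\|}-\theta\cos\omega_k.$$
Since $G_k-G_{k-1}\to0$ and $h_k$ decreases, $\omega_k\to0$ and $\limsup\|q_k\|/\|q_{k-1}\|\le1$.

If $\theta>0$, then $|T_k|\le1$ for large $k$, which gives the bound. If $\theta=0$, the recursion gives $\sin^{-2}\psi_k=\sum_{j\le k}\|q_k\|^2/\|q_j\|^2$. These terms are uniformly bounded, because $h_k\le h_j$ and $\|G_j\|$ lies between positive constants. ∎

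### 3.1. Application to Ellipsoidal Constraints

Let $h(x)=\frac12(x^TAx-1)$, where $A$ is positive definite and not a multiple of the identity. Take a unit vector $v$ that is not an eigenvector, and set $x_0=-tA^{-1}v$ with $t>0$. The first search direction is parallel to $v$, and
$$x_1=t\Big(\frac v{v^TAv}-A^{-1}v\Big),\qquad x_1^TAx_1=t^2\Big(v^TA^{-1}v-\frac1{v^TAv}\Big).\tag{3.1}$$
The last bracket is positive by the Cauchy–Schwarz inequality. So $h(x_1)$ can be given any positive value by the choice of $t$, and $V\ne\emptyset$.

**Corollary 3.2.** *Fix weights as in Assumption 2.1, and let $\eta$ be either of the following functions of $x=(x_1,x_2)$:*
$$a\max\{x_1^2+2x_2^2-1,0\}^3,\qquad a(x_1^2+2x_2^2-1)^4.$$
*For all small $a>0$ there is a nonempty open set of starting points from which the NH iterates with exact line search accumulate at every point of the ellipse $x_1^2+2x_2^2=1$.*

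*Proof.* For the first function, apply Theorems 2.7 and 2.8 with $p=3$. For the second, apply them with $p=4$. In an infinite run every search ray misses $K$, so the polynomial agrees with the penalty on all of these rays. ∎

In three dimensions the geodesics of an ellipsoid are labelled by the Joachimsthal integral [16]
$$I(x,v)=\frac{\|Ax\|^2\,v^TAv}{x^TAx}.$$
Direct differentiation shows that $I$ is invariant under $\Phi_t$. The method selects one of its values.

**Corollary 3.3.** *Let $A=\operatorname{diag}(A_1,A_2,A_3)$ with $0<A_1<A_2<A_3$, let $p\ge3$, and fix the weights. In every slow run, $I(z_k)$ has a limit $I_\infty$, and the cluster set of the iterates is a union of geodesics on which $I=I_\infty$. For all small $a$, every number in $[A_1A_2,A_2A_3]$ occurs as $I_\infty$ for some starting point.*

*Proof.* The first assertion follows from Lemma 2.6 and the proof of Theorem 2.7.

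Near a point of $U$, a large index $k$ remains $\tau_0$-good, and $|I(z_k)-I_\infty|\le Ch_k$. Both $I(z_k)$ and $h_k$ are continuous in $x_0$, and $h_k$ is as small as we wish. Hence $I_\infty$ is continuous on $U$.

Join $(1,1,0)/\sqrt2$ to $(0,1,1)/\sqrt2$ by a path of unit vectors $v$ that avoids the coordinate axes. In (3.1) choose $t$ so that $h(x_1)=\tau_2$. By Theorem 2.8, the resulting path of starting points lies in $U$ for small $a$. The runs from its two endpoints stay in coordinate planes. In the plane of coordinates $i$ and $j$, the condition $v\perp Ax$ gives $I=A_iA_j$. The intermediate value theorem completes the proof. ∎

## 4. Conclusion

Using the previous step in place of the previous direction changes the limiting behavior of the NH method. With exact line searches on the convex penalties of Assumption 2.1, the four classical methods terminate. The NH method can instead follow geodesics on the boundary of the solution set, and such runs fail to converge exactly when $p\ge3$. Function values and gradients still tend to zero, so a stopping test on the gradient does not reveal this motion.

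Our results are restricted to exact searches and to this class of objectives, and the existence of slow runs is proved only for small $\varepsilon$. We have not determined how often linear convergence occurs in Theorem 2.7. Inexact searches and solution sets of higher codimension also remain to be studied.
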